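# On the Convergence of the Tempotron Learning Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

The tempotron is a standard model of how a neuron can learn from the timing of spikes. Its learning rule resembles the perceptron's, but the problem it solves is not convex, and the evidence that it converges has been numerical. We prove a convergence theorem, in continuous time, for its usual benchmark of classifying random spike patterns. With $N$ synapses and stationary Poisson inputs of fixed rate and duration $T\le N$, the rule learns every labelling of $P\le cN/\log^4T$ patterns, presented in any order, with $O(P)$ updates. The hypothesis of the classical perceptron proof fails beyond order $N/T$ patterns. For a pure timing code, where that hypothesis never holds, we obtain order $N/\log^4N$ patterns. The bound on the updates survives fresh jitter, deletions and background spikes in every trial. The proof adapts an argument of Yu, Zhang and Zhu for max-pooling networks.

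## 1 Introduction

The tempotron of Gütig and Sompolinsky [1] is a neuron that reports whether its potential crosses a threshold at any time during a trial. After an error, it changes each synapse in proportion to that synapse's input at the time of the highest potential. In simulations this rule learns a number of random patterns proportional to the number of synapses. We know of no proof that it does.

Rubin, Monasson and Sompolinsky [2] pointed out that this linear scaling lacked an analytical proof, and derived it by methods of statistical physics. Their theory concerns the existence of a solution, and does not show that the rule finds one. Novikoff's perceptron theorem [3] does not transfer either, because the rule may reinforce a time at which a correct neuron is silent. His proof needs weights that keep each target pattern above threshold during the *whole* trial, which gives up the freedom that defines the model.

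Our starting point is the analysis of max-pooling convolutional networks by Yu, Zhang and Zhu [4]. Their filters are also updated by the patch that attains a maximum. They plant a key pattern in the data and compare two rates. The response to the key gains a fixed amount each time the key wins the pooling, so it grows linearly. The remaining weights grow like a square root, because positive and negative examples cancel in the expansion of the squared norm.

Random spike patterns contain no planted key. We therefore let each target pattern supply its own: its *key* is the input vector at the time that won its latest update. Keys may change, but a change can only raise the response, since the new key is a maximizer. The difficulty is the *cross-talk*, meaning the effect on a key of the updates made on other patterns. The data are reused, so these updates depend on the key. We bound the cross-talk for all possible runs at once.

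This gives a convergence theorem at a load proportional to the number of synapses (Theorem 1), and a bound on the number of errors when every trial is noisy (Theorem 2). To our knowledge these are the first such guarantees for the tempotron rule.

### 1.1 Related Works

**Theory of the tempotron.** The capacity predicted in [2] is $\ln\ln T/(2\ln2)$ patterns per synapse. Urbanczik and Senn [5] proposed a different gradient rule, and Baldassi, Braunstein and Zecchina [6] studied discrete synapses by physics methods and simulation. Albers, Westkott and Pawelzik [7] proved that a form of spike-timing-dependent plasticity realizes the perceptron rule, and treated the tempotron numerically. Kording [8] studied the worst-case hardness of a version of the problem.

**Learning dynamics with max pooling.** Besides [4], Brutzkus and Globerson [9] analyze layerwise training of a wide network on orthogonal patterns. Wang, Zarifis and Diakonikolas [10] treat Gaussian bags labelled by a planted halfspace. In all three works a planted direction determines the labels. Here the labels are arbitrary and there is a single neuron.

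**Tools.** The comparison of linear and square-root growth goes back to [3]. We also use Maurey's sampling method [11], the counting of short descriptions familiar from sample compression [12], and the dyadic decomposition of Rademacher and Menshov. Lemma 3 follows a decoupling argument as in [13], and Lemma 4 uses the small-ball method [14].

## 2 Problem Setup

### 2.1 Data Distribution and Neuron Model

**Spike patterns.** There are $N$ afferents. Time is measured in units of the membrane time constant, and the duration $T$ is an integer with $3\le T\le N$. An afferent that spikes at times $s_1,s_2,\dots$ produces the *trace* $X(t)=\sum_l\kappa(t-s_l)$.

The kernel $\kappa\not\equiv0$ is nonnegative, Lipschitz and zero on $(-\infty,0]$, and both $\kappa$ and $\kappa'$ decay exponentially. The usual choice is $e^{-t}-e^{-t/\tau_s}$ with $\tau_s<1$. Our theorems use only the following properties of the trace.

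**Definition 1 (Regular Ensemble).** Let $m,\beta>0$. A random absolutely continuous function $X$ on $[0,T]$ is *$(m,\beta)$-regular* if

(1) $\mathbb EX(t)=m$ and $\operatorname{Var}X(t)=1$ for every $t$;

(2) $\mathbb Ee^{|X(t)-m|/\beta}\le2$ for every $t$, and $\mathbb Ee^{|X'(t)|/\beta}\le2$ for almost every $t$.

We also put
$$\gamma=\inf_\pi\Big(\operatorname{Var}\int X\,d\pi\Big)^{1/2}\in[0,1],$$
where $\pi$ ranges over probability measures on $[0,T]$.

The *patterns* are functions $x_1,\dots,x_P:[0,T]\to\mathbb R^N$ whose $PN$ coordinates are independent copies of $X$. No independence across time is assumed. Each pattern has a label $y_\mu$, equal to $1$ for a *target* and $-1$ for a *null* pattern.

**Definition 2 (Three Spike Codes).** In each case the kernel is rescaled so that the trace has variance one.

(1) *Poisson code.* The spikes form a Poisson process of rate $\nu$ on the line.

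(2) *Latency code.* The kernel is supported in $[0,\tau]$, and there is one spike, uniform on $[-\tau,T]$.

(3) *Phase code.* The spikes are at $s+T\mathbb Z$, with $s$ uniform on $[0,T]$. We assume that the periodized kernel is not constant, as is true for the usual kernel.

The first code with $\nu=1/T$ is the stationary form of the ensemble in [2]. The other two are stationary forms of the one-spike-per-afferent ensemble in [1].

**Proposition 1.** All three codes are regular. For the Poisson code, $m$ and $\beta$ depend only on $\nu$ and $\kappa$, and $\gamma\ge c(\nu,\kappa)T^{-1/2}$. For the latency code, $\gamma>0$.

All proofs are in the Appendix.

**The neuron.** Given weights $w\in\mathbb R^N$ and a threshold $\theta>0$, the potential is $V_\mu(t)=\langle w,x_\mu(t)\rangle$. The neuron fires if $\max_{t\in[0,T]}V_\mu(t)\ge\theta$, and it should fire exactly on the targets. As in [2], the potential is not reset after an output spike.

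### 2.2 Learning Process

Patterns are presented one at a time. If the response to pattern $\mu$ is correct, nothing changes. Otherwise
$$w\leftarrow w+\eta\,y_\mu\,x_\mu(t^*),\qquad t^*\in\arg\max_tV_\mu(t).\tag{1}$$
Ties are broken arbitrarily. On a null pattern our results also allow any $t^*$ with $V_\mu(t^*)\ge\theta$, such as the time of the output spike.

Call the patterns *uniformly separable* if some $u\in\mathbb R^N$ satisfies
$$\min_t\langle u,x_\mu(t)\rangle>\max_t\langle u,x_{\mu'}(t)\rangle$$
for all targets $\mu$ and null patterns $\mu'$. A direct application of Novikoff's theorem to (1) requires this. The next proposition shows that solvability alone is not enough, and that uniform separability is very restrictive.

**Proposition 2 (Limits of the Perceptron Argument).**

(1) There is a solvable task with two patterns on which rule (1) never converges.

(2) Patterns from the phase code are never uniformly separable if both labels occur.

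(3) Take the Poisson code with a kernel supported in $[0,1]$, and let a fixed half of the patterns be targets. If $PT\ge10(N+1)$, uniform separability has probability at most $(PT+1)2^{-PT/2}$.

## 3 Main Results

We first state the theorem for any regular ensemble, and then specialize it to spike trains.

### 3.1 Learning with a Regular Ensemble

Let $w^{(0)}$ be the initial weights, and put
$$R=\frac{\|w^{(0)}\|}{\eta\sqrt N}+\frac{\theta}{\eta N},\qquad H=T\min\{1/\gamma,\,N\},\qquad L=\log H.$$
Note that $1\le L\le2\log N$, even when $\gamma=0$.

**Theorem 1 (Tempotron Convergence).** For every $m,\beta>0$ there are $c,C>0$ with the following property. Draw $P$ patterns from an $(m,\beta)$-regular ensemble. With probability at least $1-CN^{-1/2}$, rule (1) makes at most
$$C(P+R^2)$$
updates, simultaneously for all labels, all orders of presentation, and all $w^{(0)},\eta,\theta$ such that
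$$\eta\ge\theta N^{-4/3},\qquad P+R^2\le cN/L^4.\tag{2}$$

If every pattern keeps being presented, the final weights therefore classify all of them correctly. The existence of a solution is part of the conclusion. The labels, the order and the initial weights may all be chosen after seeing the patterns.

The condition on $R$ is mild. It admits the customary scaling $\eta\propto1/N$, and initial weights of root-mean-square size up to order $\eta\sqrt N/L^2$. For $R^2=O(P)$ the number of updates is optimal in order. Indeed, with fair random labels and a fixed order, any online rule errs on half of the first presentations on average.

### 3.2 Learning with Spike Trains

**Corollary 1 (Random Spike Patterns).** Let $w^{(0)}=0$ and $\eta=\lambda\theta/N$ for a fixed $\lambda>0$. With probability tending to one as $N\to\infty$, rule (1) learns every labelling, in any order, with $O(P)$ updates in each of these cases.

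(1) The Poisson code with fixed rate, any $3\le T\le N$, and $P\le c(\nu,\kappa)N/\log^4T$.

(2) The latency code, or the Poisson code with rate $1/T$, for fixed $T$ and $P\le c(T,\kappa)N$.

(3) The phase code, for fixed $T$ and $P\le c(T,\kappa)N/\log^4N$.

This follows by inserting Proposition 1 into Theorem 1, with $R=1/\lambda$. Part (2) gives the linear scaling seen in simulations. Part (1) replaces the loss of a factor $T$ in Proposition 2(3) by a power of $\log T$. Part (3) covers a code to which the perceptron argument does not apply at any load.

## 4 Extension: Fresh Noise in Every Trial

A stimulus never evokes the same spikes twice. We now let each trial be a new noisy copy of a hidden template. The noise plays the role of the label-independent background in [4].

**Definition 3 (Noisy Trials).** Every class $\mu\le P$ and afferent $i$ has a hidden template, and the templates are i.i.d. In a trial of class $\mu$, each afferent draws a fresh trace $X$ from a fixed conditional law given its template. We assume that $X$ is marginally $(m,\beta)$-regular, and that $\bar X=\mathbb E[X\mid\text{template}]$ satisfies $\operatorname{Var}\bar X(t)\ge\rho>0$ for all $t$.

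For example, take Poisson templates, keep each spike with a fixed positive probability, add Gaussian jitter, and superimpose Poisson background spikes. The result is again a Poisson train, and $m,\beta,\rho$ do not depend on $T$.

**Theorem 2 (Learning from Noisy Trials).** For every $m,\beta,\rho,q>0$ there are $c,C>0$ with the following property. Fix labels for the classes and initial weights, and suppose that $\eta\ge\theta N^{-4/3}$ and $P+R^2\le cN/\log^4N$. Present $n\le N^q$ noisy trials, choosing each class on the basis of the past. With probability at least $1-C/N$, rule (1) makes at most $C(P+R^2)$ errors in total.

Every trial is new, so this is a statement about generalization. If the classes are drawn i.i.d., the weights at a uniformly chosen trial have expected test error at most $C(P+R^2)/n+C/N$.

## 5 Conclusion & Future Work

We proved that the tempotron rule converges on random spike patterns, with a constant number of updates per pattern on average. The responses of the targets to their own keys grow linearly in the number of updates, while the norm of the weights grows like its square root.

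The theorem does not reach the load of about three patterns per synapse reported in [1]. Our constants are small, and with one spike per afferent they decrease with $T$. We also do not treat an onset transient in the mean input, or the version of the rule in [1] that shunts inputs after the output spike and then locates the maximum. Whether the logarithmic factors can be removed remains open.

## Appendix

### Notations

The constants $c,C$ depend only on $m,\beta$ and may change from line to line. We may assume that $N$ is large and $P\le N$. The named concentration inequalities are used in their textbook forms [16]. Write $\|Y\|_{\psi_1}=\inf\{b:\mathbb Ee^{|Y|/b}\le2\}$, and put
$$v=\frac{\mathbf 1}{\sqrt N},\quad \zeta_\mu(t)=\frac{x_\mu(t)-m\mathbf 1}{\sqrt N},\quad \omega=\frac{w}{\eta\sqrt N},\quad \vartheta=\frac{\theta}{\eta N},\quad \Lambda_\ell=\log\frac{NT}{\ell}.$$
In these units the potential is $\langle\omega,mv+\zeta_\mu(t)\rangle$, the threshold is $\vartheta$, and an update adds $y_\mu(mv+\zeta_\mu(t^*))$ to $\omega$. Also $R=\|\omega_0\|+\vartheta$. A maximizer of the potential is a maximizer of $\langle\omega,\zeta_\mu(t)\rangle$.

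A *signed sum* is a vector $\sum_j\pm\zeta_{\mu_j}(t_j)$, in which patterns may repeat. Its *count vector* $r\in\mathbb N^P$ records how often each pattern occurs. A *simple sum* has only plus signs and uses each pattern at most once.

A *cell* is an interval $[k,k+1]\subset[0,T]$ with integer $k$. For absolutely continuous $f$ and $t$ in this cell, integration by parts gives
$$f(t)=\int_0^1\Big[f(k+s)+\big(s-\mathbb 1_{\{k+s>t\}}\big)f'(k+s)\Big]ds.\tag{3}$$
In particular, the supremum of $|f|$ on a cell is at most the integral of $|f|+|f'|$ over it.

By Bernstein's inequality, independent centered variables with $\|Y_i\|_{\psi_1}\le\beta$ satisfy $\|\sum u_iY_i\|_{\psi_1}\le C$ for every unit vector $u$. This applies to the coordinates of $\sqrt N\zeta_\mu(t)$. It also applies to those of $\sqrt N\zeta'_\mu(t)$ for almost every $t$, because $\mathbb EX$ is constant. Using (3) in each cell, we get a constant $C_0$ such that, for every fixed unit vector $u$,
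$$Z_\mu(u):=\sqrt N\sup_t|\langle u,\zeta_\mu(t)\rangle|\quad\text{satisfies}\quad\mathbb Ee^{4Z_\mu(u)/C_0}\le2T.\tag{4}$$

### Proofs for Section 2

**Proof of Proposition 1.** In each code the law of $X(t)$ does not depend on $t$. For the latency and phase codes, $X$ and $X'$ are bounded, so these codes are regular.

For the Poisson code, Campbell's formula $\mathbb Ee^{\sum_lf(t-s_l)}=\exp(\nu\int(e^f-1))$, with $f=\kappa$ and $f=|\kappa'|$, gives regularity uniformly in $T$. The covariance is proportional to $\int\kappa(s)\kappa(s+t-t')\,ds$. It is nonnegative, and it is at least $1/2$ when $|t-t'|\le h$, for some $h=h(\kappa)>0$. Split $[0,T]$ into $\lceil T/h\rceil$ intervals $J$ of length at most $h$. Then
$$\operatorname{Var}\int X\,d\pi\ge\frac12\sum_J\pi(J)^2\ge\frac1{2\lceil T/h\rceil}.$$

For the latency code, $\int X\,d\pi=f(s)$, where $s$ is the spike time and $f(s)=\int\kappa(t-s)\,d\pi(t)$. This function has mean $m$, vanishes at $s=T$, and is Lipschitz with the constant of $\kappa$. So $f\le m/2$ on an interval whose length is bounded below independently of $\pi$. Hence $\gamma>0$. ∎

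**Proof of Proposition 2.** (1) Take two afferents, $T=3$, and a kernel supported in $[0,1]$ with maximum $1$. In both patterns afferent 1 spikes at time $0$. In the target, afferent 2 also spikes at time $2$. The weights $(0,\theta)$ solve the task.

Start from $(\theta/2,0)$ with $\eta\le\theta/2$. While $w_1>0=w_2$, every update occurs at a time in $(0,1)$ and leaves $w_2=0$. Moreover $w_1$ decreases only when $w_1\ge\theta$, and then by at most $\eta$. So $w_1>0=w_2$ forever, and the two patterns always get the same response.

(2) The integral $\int_0^T\langle u,x_\mu(t)\rangle dt$ is the same for every $\mu$. So the minimum for one pattern cannot exceed the maximum for another.

(3) The $n=PT$ vectors $x_\mu(1),\dots,x_\mu(T)$ are i.i.d. By Sauer's lemma, affine halfspaces cut out at most $(en/(N+1))^{N+1}\le(10e)^{n/10}\le2^{n/2}$ subsets of them. By exchangeability, a prescribed half is cut out with probability at most $2^{n/2}/\binom n{n/2}\le(n+1)2^{-n/2}$. ∎

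### Proofs for Section 3

Lemmas 1–4 are properties of the patterns alone. Once they hold, the proof of Theorem 1 is deterministic.

**Lemma 1 (Single Patterns).** With probability at least $1-C/N$, for all patterns, cells and times:

(1) $\sum_\mu e^{2Z_\mu(v)/C_0}\le2NT$, and hence $|\langle v,\zeta_\mu(t)\rangle|\le\epsilon:=C\log N/\sqrt N$;

(2) $\int_k^{k+1}(\|\zeta_\mu\|^2+\|\zeta'_\mu\|^2)\le C$, and hence $\|\zeta_\mu(t)\|\le C$;

(3) $\langle mv+\zeta_\mu(t),\zeta_\mu(t)\rangle\ge1/2$.

**Proof.** By (4), the sum in part (1) has mean at most $NT$ and variance at most $2NT$. Chebyshev's inequality gives the claim.

The integral in part (2), and $\|\zeta_\mu(t)\|^2$ for fixed $t$, are averages of $N$ i.i.d. variables with bounded moments of every order. By the Marcinkiewicz–Zygmund inequality, each is within $1/10$ of its mean except with probability $C_pN^{-p}$, for any fixed $p$. Take a union bound over patterns, cells and a time grid of small constant mesh $h$.

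This proves part (2), which implies that $\zeta_\mu$ moves by at most $C\sqrt h$ between neighbouring grid points. So $\|\zeta_\mu(t)\|^2\ge3/4$ for all $t$. Part (3) follows since $m\epsilon\le1/4$. ∎

**Lemma 2 (Cross-talk).** With probability at least $1-C/N$, the following holds for all $1\le\ell\le N$. If $A$ is a simple sum and $B$ a signed sum, each with at most $\ell$ terms and with no pattern in common, then
$$|\langle A,B\rangle|\le C\big(\|B\|+\sqrt\ell\big)\frac{\ell\Lambda_\ell}{\sqrt N}.$$

**Proof.** We use (3) to replace continuous times by finitely many choices. Let $s_1,\dots,s_N,s'_1,\dots,s'_N$ be uniform on $[0,1]$, independent of each other and of the patterns. Write $\mathbb E_s$ for the expectation over them.

A *list* is a lexicographically nondecreasing sequence of at most $\ell$ pairs $(\mu_j,k_j)$ of a pattern and a cell, together with signs $\sigma_j$ and bits $b_j$. It defines the vector
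$$\sum_j\sigma_j\big[\zeta_{\mu_j}(k_j+s_j)+(s_j-b_j)\,\zeta'_{\mu_j}(k_j+s_j)\big].$$
A *scheme* consists of two lists with no pattern in common, the first of which repeats no pattern. Let $\hat A$ and $\hat B$ be their vectors, formed with $s'$ and $s$ respectively. The number of schemes is at most
$$\Big(4^\ell\binom{PT+\ell}{\ell}\Big)^2\le e^{C\ell\Lambda_\ell}.$$

Fix a scheme, and let $W=\sqrt N\langle\hat A,\hat B\rangle/\|\hat B\|$, with $W=0$ if $\hat B=0$. Condition on $s$, $s'$ and the patterns of the second list. Then $W$ is a sum of at most $\ell$ independent variables, each of $\psi_1$-norm at most a constant $C_1$. Hence $\mathbb Ee^{|W|/C_1}\le2^\ell$.

Let $\Xi$ be the maximum of $|W|/(\ell\Lambda_\ell)$ over all $\ell\le N$ and all schemes. We have $\Lambda_\ell\ge1$ and $\ell\Lambda_\ell\ge\log N$. So a union bound gives $\mathbb P(\Xi>z)\le N^{1-z/(2C_1)}$ for all $z$ above a constant. Therefore $\mathbb E(\Xi-C_2)_+^2\le C/N$ for some constant $C_2$. By Markov's inequality, $\mathbb E_s\Xi^2\le C$ with probability at least $1-C/N$.

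Fix patterns with this property that also satisfy Lemma 1. Given $A$ and $B$, sort their terms by pattern and cell, and choose the bits as in (3). For every $s,s'$ this produces a scheme, and $\mathbb E_s\hat A=A$, $\mathbb E_s\hat B=B$. The terms of $\hat B$ are independent under $\mathbb E_s$, so Lemma 1(2) gives $\mathbb E_s\|\hat B\|^2\le\|B\|^2+C\ell$. Since $s$ and $s'$ are independent,
$$|\langle A,B\rangle|=|\mathbb E_s\langle\hat A,\hat B\rangle|\le\frac{\ell\Lambda_\ell}{\sqrt N}\,\mathbb E_s\big[\Xi\,\|\hat B\|\big].$$
The Cauchy–Schwarz inequality finishes the proof. ∎

**Lemma 3 (Simple Sums).** Suppose that the conclusions of Lemmas 1 and 2 hold and that $P\Lambda_P^2\le N$. Then every simple sum has norm at most $C\sqrt P$.

**Proof.** Let $a$ be the supremum of these norms, which is finite. Split the terms of a simple sum $A$ at random into $A_1$ and $A_2$, by fair coins. Then
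$$\|A\|^2=\sum_j\|\zeta_{\mu_j}(t_j)\|^2+4\,\mathbb E\langle A_1,A_2\rangle\le CP+C(a+\sqrt P)\sqrt P,$$
by Lemma 2 with $\ell=P$. Taking the supremum gives $a\le C\sqrt P$. ∎

**Lemma 4 (Counts and Norms).** With probability at least $1-CN^{-1/2}$, every signed sum $B$ with $M\le N$ terms and count vector $r$ satisfies:

(1) $\|B\|\le C\sqrt T\,\|r\|$;

(2) $\|r\|\le CH^8(\|B\|+\sqrt M)$, provided that terms from the same pattern have the same sign.

**Proof.** (1) Let $S(t)$ be the matrix with rows $\zeta_\mu(t)$. For a unit vector $u$, the Cauchy–Schwarz inequality and (3) give
$$\langle u,B\rangle^2\le\|r\|^2\sum_\mu\sup_t\langle u,\zeta_\mu(t)\rangle^2\le2\|r\|^2\int_0^T\big(\|S(t)\|_{\rm op}^2+\|S'(t)\|_{\rm op}^2\big)dt.$$
Latała's theorem [15] states that a matrix with independent centered entries satisfies
$$\mathbb E\|S\|_{\rm op}\le C\Big[\max_i\Big(\sum_j\mathbb ES_{ij}^2\Big)^{1/2}+\max_j\Big(\sum_i\mathbb ES_{ij}^2\Big)^{1/2}+\Big(\sum_{ij}\mathbb ES_{ij}^4\Big)^{1/4}\Big].$$
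So $\mathbb E\|S(t)\|_{\rm op}\le C$.

Replacing the entry $S_{ij}$ by an independent copy $\tilde S_{ij}$ lowers the norm by at most $|a_ib_j||S_{ij}-\tilde S_{ij}|$, where $a,b$ are the top singular vectors. The Efron–Stein inequality therefore bounds the variance by $\mathbb E\max_{ij}(S_{ij}-\tilde S_{ij})^2\le C\log^2N/N$. The same holds for $S'(t)$.

Apply Markov's inequality to $T^{-1}\int(\|S\|_{\rm op}-C)_+^2$ and to its analogue for $S'$. The integral above is then at most $CT$, except with probability $C\log^2N/N$.

(2) If $\gamma<N^{-1/10}$, then $\|r\|\le M\le H^5\sqrt M$ and there is nothing to prove. So assume $\gamma\ge N^{-1/10}$, which gives $H=T/\gamma$.

Let $\Theta=C_3\sqrt T\gamma^{-8}$, with $C_3$ a large constant. Consider all functions of the traces $X_1,\dots,X_P$ of one afferent of the form
$$f=\sum_\mu a_\mu\int(X_\mu-m)\,d\pi_\mu,\qquad\|a\|_2=1,\quad\|a\|_1\le\sqrt N/\Theta,$$
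where the $\pi_\mu$ are probability measures. Write $f_i$ for the value at afferent $i$.

Independence of the patterns gives $\mathbb Ef^2\ge\gamma^2$ and $\mathbb Ef^4\le C$. Let $\phi(z)=\min\{|z|,1\}$. Since $z^2\le\phi(z)^{1/2}\max\{1,z^2\}$, the Cauchy–Schwarz inequality gives $\mathbb E\phi(f)\ge c_1\gamma^4$ for a constant $c_1>0$.

Let $\varepsilon\in\{\pm1\}^N$ be uniform. By symmetrization and contraction,
$$\mathbb E\sup_f\Big(\mathbb E\phi(f)-\frac1N\sum_i\phi(f_i)\Big)\le\frac2{\sqrt N}\,\mathbb E\sup_a\sum_\mu|a_\mu|\,Z_\mu(\varepsilon/\sqrt N).$$
We have $\|a\|_{4/3}\le\|a\|_1^{1/2}$, and $\mathbb EZ_\mu^4\le CT$ by (4). By Hölder's inequality, the right side is at most $CT^{1/4}\Theta^{-1/2}\le c_1\gamma^4/4$. The bounded differences inequality now shows that
$$\frac1N\sum_i\phi(f_i)\ge c_1\gamma^4/2\quad\text{for all }f,$$
except with probability $e^{-cN\gamma^8}\le e^{-cN^{1/5}}$.

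If $\|r\|\le\Theta\sqrt M$, the claim holds. Otherwise take $a_\mu=\pm r_\mu/\|r\|$, with the sign of pattern $\mu$, and let $\pi_\mu$ be the empirical measure of its times. Then $\|a\|_1=M/\|r\|\le\sqrt N/\Theta$, and $B_i=\|r\|f_i/\sqrt N$. Hence
$$\|B\|\ge\frac{\|r\|}N\sum_i\phi(f_i)\ge c_1\gamma^4\|r\|/2,$$
which also gives the claim. ∎

**Theorem 1 (Tempotron Convergence).** With probability at least $1-CN^{-1/2}$, every run satisfying (2) makes at most $C(P+R^2)$ updates.

**Proof.** Assume the conclusions of Lemmas 1, 2 and 4. Suppose that a run makes at least $M$ updates, where $M$ is a power of two and
$$P+R^2\le M\le c_0N/L^4.\tag{5}$$
We show that, for a small enough constant $c_0$, this forces $M\le C_*P$ for a constant $C_*\ge1$.

Put $\alpha=M/N$ and $\delta=\sqrt\alpha\,L\,(L+\log(1/\alpha))$. Since $\alpha^{1/4}\log(1/\alpha)\le2$, we have $\delta\le3c_0^{1/4}$. The same calculation with $P$ in place of $M$ gives $P\Lambda_P^2\le N$, so Lemma 3 applies.

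Let update $j$ use pattern $\mu_j$ and time $t_j$, and write $y_j=y_{\mu_j}$, $\zeta_j=\zeta_{\mu_j}(t_j)$ and $z_j=mv+\zeta_j$. Thus $\omega_j=\omega_{j-1}+y_jz_j$. For an interval $I\subset\{1,\dots,M\}$ put
$$B_I=\sum_{j\in I}y_j\zeta_j,\qquad D_I=\sum_{j\in I}y_j,$$
and write $B_n,D_n$ when $I=\{1,\dots,n\}$. Then
$$\omega_n-\omega_0=mD_nv+B_n.\tag{6}$$
Let $r$ be the count vector of $B_M$.

**(a) The weights grow like a square root.** Every update follows an error, so $y_j\langle\omega_{j-1},z_j\rangle\le y_j\vartheta$. Expanding the squared norm gives
$$\|\omega_n\|^2\le\|\omega_0\|^2+2\vartheta D_n+Cn.$$
The two kinds of error nearly cancel in $D_n$. Indeed, the inner product of (6) with $v$ gives
$$m|D_n|\le\|\omega_n\|+\|\omega_0\|+\sum_{j\le n}|\langle v,\zeta_j\rangle|.\tag{7}$$
The last sum is at most $n\epsilon$, and $\vartheta\epsilon\le C$ because $\vartheta\le N^{1/3}$. Also $\|\omega_0\|,\vartheta\le\sqrt M$. Hence $\|\omega_n\|^2\le CM+C\sqrt M\|\omega_n\|$, and so
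$$\|\omega_n\|\le C\sqrt M\qquad(0\le n\le M).\tag{8}$$

We need a sharper bound on the sum in (7). It is at most $g\sqrt M$, where $g=(MN)^{-1/2}\sum_\mu r_\mu Z_\mu(v)$. By (6)–(8), both $|D_n|$ and $\|B_n\|$ are at most $C(1+g)\sqrt M$. Lemma 4(2) then gives $\|r\|\le CH^8(1+g)\sqrt M$.

On the other hand, Jensen's inequality, the Cauchy–Schwarz inequality and Lemma 1(1) give
$$g\le C_0\sqrt\alpha\,\log\sum_\mu\frac{r_\mu}Me^{Z_\mu(v)/C_0}\le C_0\sqrt\alpha\,\log\frac{\|r\|\sqrt{2NT}}M\le C\delta+C_0\sqrt\alpha\,g.$$
For small $c_0$ the last term is at most $g/2$. We conclude that, for every interval $I$,
$$g\le C\delta,\qquad|D_I|+\|B_I\|\le C\sqrt M,\qquad\|r\|\le CH^8\sqrt M.\tag{9}$$

**(b) The responses to the keys grow linearly.** Consider a target whose updates are $j_1<\dots<j_p$, with $p\ge1$. Removing these indices from $\{1,\dots,M\}$ leaves consecutive, possibly empty *gaps* $G_0,\dots,G_p$. Define the key of $G_i$ to be $K_{G_i}=\zeta_{j_i}$ for $i\ge1$, and put $K_{G_0}=\zeta_{j_1}$.

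Each update on a target uses a maximizer. Therefore
$$\langle\omega_{j_{i+1}-1},\zeta_{j_{i+1}}\rangle\ge\langle\omega_{j_{i+1}-1},\zeta_{j_i}\rangle.\tag{10}$$
Follow the inner product of $\omega$ with the current key. It rises by at least $1/2$ at each of the $p$ updates, by Lemma 1(3). It does not fall when the key changes, by (10). Across a gap $G$ it changes by $\langle K_G,mD_Gv+B_G\rangle$. Hence
$$\langle\omega_M,\zeta_{j_p}\rangle-\langle\omega_0,\zeta_{j_1}\rangle\ge\frac p2+\sum_{i=0}^p\langle K_{G_i},\,mD_{G_i}v+B_{G_i}\rangle.$$

Sum over all targets that are updated. The first keys form a simple sum, and so do the last keys. By Lemma 3 and (8), the left side sums to at most $C\sqrt{PM}$.

Each update supplies the key of at most two gaps. By (9), the terms containing $v$ therefore total at most $C\sqrt M\cdot g\sqrt M\le C\delta M$ in absolute value. Let $M_+$ be the number of updates on targets, and let $E=\sum_G\langle K_G,B_G\rangle$, summed over the gaps of all these targets. We obtain
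$$M_+/2\le C\sqrt{PM}+C\delta M+|E|.\tag{11}$$

**(c) The cross-talk $E$ is small.** Split each gap into its maximal dyadic subintervals of $\{1,\dots,M\}$. This gives $E=\sum_I\langle A_I,B_I\rangle$, where $A_I$ is the sum of the keys of the gaps that have $I$ as a piece.

Such gaps belong to distinct targets, and none of these targets is updated in $I$. By maximality, each of them is updated in the dyadic sibling of $I$. So $A_I$ is a simple sum of at most $|I|$ terms, with no pattern in common with $B_I$, and Lemma 2 applies with $\ell=|I|$.

At level $h\ge1$ there are $2^h$ dyadic intervals, of length $M2^{-h}$. Let $b_h$ be the average of $\|B_I\|$ over them. Then
$$|E|\le\frac{CM}{\sqrt N}\sum_{h=1}^{\log_2M}(\Lambda_M+h)\big(b_h+\sqrt{M2^{-h}}\big).\tag{12}$$

By (9), $b_h\le C\sqrt M$. For a second bound, note that the count vectors $r_I$ at one level are nonnegative and sum to $r$, so $\sum_I\|r_I\|^2\le\|r\|^2$. Lemma 4(1) and (9) give
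$$b_h\le\Big(2^{-h}\sum_I\|B_I\|^2\Big)^{1/2}\le CH^9\,2^{-h/2}\sqrt M.$$
Since $\Lambda_M\le L+\log(1/\alpha)$, it follows that
$$|E|\le CM\sqrt\alpha\sum_{h\ge1}(\Lambda_M+h)\min\{1,H^92^{-h/2}\}\le CM\sqrt\alpha\,L(\Lambda_M+L)\le C\delta M.$$

**(d) Comparing the two rates.** By (9), $M_+=(M+D_M)/2\ge M/2-C\sqrt M$. So (11) gives
$$M/4\le C\sqrt{PM}+C\delta M.$$
For small $c_0$ the last term is at most $M/8$, and thus $M\le C_*P$.

Finally, put $c=c_0/(2C_*)$, and let $M$ be the least power of two exceeding $C_*(P+R^2)$. Under (2), this $M$ satisfies (5) and exceeds $C_*P$. So no run makes $M$ updates, and $M\le2C_*(P+R^2)$. ∎

### Proofs for Section 4

**Theorem 2 (Learning from Noisy Trials).** Under the stated conditions, with probability at least $1-C/N$, there are at most $C(P+R^2)$ errors in $n\le N^q$ trials.

**Proof.** Constants may now also depend on $\rho$ and $q$. Generate $n$ noisy copies of every class in advance, and let trial $k$ use the $k$-th copy of its class. Let $\zeta^k_\mu$ denote these copies, centered and scaled as before. Let $\bar\zeta_\mu$ be their conditional mean given the templates. By Fubini's theorem and Jensen's inequality, $\bar X$ is absolutely continuous and obeys the same exponential moment bounds as $X$.

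**(a) The lemmas.** There are only polynomially many traces. So (4) and the proof of Lemma 1 give the bound $|\langle v,\cdot\rangle|\le\epsilon$ and Lemma 1(2) for all $\zeta^k_\mu$ and $\bar\zeta_\mu$. The same grid argument applies to $\langle\zeta_\mu^k(t),\bar\zeta_\mu(t)\rangle$, whose mean is $\operatorname{Var}\bar X(t)\ge\rho$. It gives
$$\langle mv+\zeta^k_\mu(t),\bar\zeta_\mu(t)\rangle\ge\rho/2\quad\text{for all }k,\mu,t.\tag{13}$$

In Lemma 2, let $A$ be a simple sum of the $\bar\zeta_\mu$. Let $B$ use any copies or conditional means of the other classes. The proof requires only independence between classes and between afferents, and there are at most $N^{C\ell}$ schemes. So the lemma holds with $\log N$ in place of $\Lambda_\ell$. Lemma 3 follows for simple sums of the $\bar\zeta_\mu$, since $P\log^2N\le N$.

**(b) The fresh noise.** Let $\omega$ be the weights before trial $k$, and let $u=\omega/\|\omega\|$, with $u=0$ if $\omega=0$. Put $Y=\sqrt N(\zeta^k_\mu(t)-\bar\zeta_\mu(t))$.

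Given the templates and the past, $u$ is fixed and the $Y_i$ are independent and centered. Apply symmetrization and Khintchine's inequality conditionally, with $p=\lceil\log N\rceil$, and then take expectations:
$$\|\langle u,Y\rangle\|_{L^p}\le C\sqrt p\,\big\|\max_i|Y_i|\big\|_{L^p}\le Cp^{3/2}.$$
The same bound holds for the time derivative. By (3), it also holds for the supremum over a cell. Markov's inequality and a union bound over trials, classes and cells show that, with probability at least $1-C/N$,
$$\sup_t|\langle\omega,\zeta^k_\mu(t)-\bar\zeta_\mu(t)\rangle|\le C\|\omega\|\frac{\log^{3/2}N}{\sqrt N}\quad\text{for all }k,\mu.\tag{14}$$

**(c) The comparison.** Suppose that there are at least $M$ updates, where $M$ is a power of two with $P+R^2\le M\le c_0N/\log^4N$. Put $\delta=\sqrt{M/N}\log^2N\le\sqrt{c_0}$.

The proof of (8) is unchanged. Take $g=\epsilon\sqrt M\le C\delta$. Then (6) and (7) give $|D_I|+\|B_I\|\le C\sqrt M$ directly.

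Use $\bar\zeta_{\mu_j}(t_j)$ as the key supplied by update $j$. By (13), each update on a target raises the response to its key by at least $\rho/2$. By (8) and (14), inequality (10) holds for these keys up to an error $C\delta\le\rho/4$. Hence (11) holds with $\rho M_+/4$ on the left.

Estimate (12) holds with $\log N$ in place of $\Lambda_M+h$. There are at most $\log_2N$ levels, and $b_h\le C\sqrt M$, so $|E|\le C\delta M$. Step (d) of the proof of Theorem 1 now gives $M\le C_*P$, and the same choice of $M$ and $c$ completes the proof. ∎
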